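# Team Size versus Sample Size in the Exact Identification of Random Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** García, Vázquez de Parga, López and Ruiz build automata teams by running a red-blue merging algorithm in several orders. We determine how much data a team needs in order to contain the target, when blue states are drawn uniformly at random and the alphabet has a fixed size $k\ge2$. For almost all reduced *DFAs* with $n$ states and a team of $\exp(n^{\theta+o(1)})$ runs, $0\le\theta\le1$, the smallest characteristic set has total length $n^{\theta+(1-\theta)\sigma_k+o(1)}$. The constant $\sigma_k$ is explicit and comes from the height of random trees; $\sigma_2=2.988\ldots$ Thus a team of polynomial size needs the same exponent as a single run, whereas the canonical order needs only $n^{1+o(1)}$. The lower bound holds for every rule that selects a member of the team, and selecting the smallest member attains it. Classification by vote is not covered.

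**Keywords:** *DFA* learning, Automata teams, Characteristic sets, Random automata.

## 1 Introduction

Gold [7] showed that a regular language can be identified from a characteristic set whose size is polynomial in that of its minimum *DFA*. Trakhtenbrot and Barzdin [14] studied identification from complete samples and proved that words of logarithmic length suffice for almost all automata. *RPNI* [12] and Lang's algorithm [10] merge the states of the prefix tree in canonical order. *Blue-Fringe EDSM* [11] lets the data decide the order.

The influence of the order on characteristic sets was examined by de la Higuera, Oncina and Vidal [3], and later by García, López and Vázquez de Parga [5]. Both works give sufficient conditions for a polynomial characteristic set to exist.

In [6], García et al. introduced the *Generalized Red-Blue Merging* algorithm (*GRBM*), which leaves the order arbitrary. They obtain a polynomial characteristic set when the order agrees with the set, and an exponential one otherwise. To raise the chance of a good result they run the algorithm many times. The resulting team classifies either by vote or by its smallest member. In their experiments on random *DFAs*, the smallest member gives the best rates for the two largest sample sizes. They give no bound on what a team can gain.

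We prove such a bound for exact identification by a member of the team, and we show that it is tight. No distribution on orders is fixed in [6]. We draw each blue state uniformly from the current blue set and allow any order on the red states. For a fixed alphabet of $k\ge2$ letters and almost all reduced automata with $n$ states, we obtain the following sizes of characteristic sets.

| Learner | Size | For $k=2$ |
|---|---|---|
| One random run, or polynomially many | $n^{\sigma_k+o(1)}$ | exponent $2.988\ldots$ |
| $\exp(n^{\theta+o(1)})$ random runs, $0\le\theta\le1$ | $n^{\theta+(1-\theta)\sigma_k+o(1)}$ | exponent about $2.988-1.988\,\theta$ |
| One run in canonical order | $n^{1+o(1)}$ | exponent $1$ |

The last row follows from classical arguments. To our knowledge, both the upper and the lower bounds in the first two rows are new.

The exponent arises because the red states initially grow like a random search tree, whose deepest branches leave any small sample. The height of these trees was found by Devroye [4]. We use the continuous-time embedding that Pittel [13] applied to them, together with a theorem of Kingman [8]. The dependence on $\theta$ is a counterpart of the left tail of the height, studied by Knessl and Szpankowski [9], although we do not use their results. Two further difficulties appear in our setting. The sample may be tailored to the target, and merges move data from one branch to another.

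## 2 Definitions and Notation

Let $\Sigma$ be a fixed alphabet with $k\ge2$ letters and let $\lambda$ be the empty word. We write $\Sigma^{\le\ell}$ for the words of length at most $\ell$ and $\Pr(C)$ for the prefixes of the words of $C$. The *canonical order* compares words by length and then lexicographically. A *sample* is a finite nonempty set $C$ of words, labelled according to the target language. As in [2], its *size* is its total length, here $\|C\|=\sum_{x\in C}(|x|+1)$. Note that $|\Pr(C)|\le\|C\|$.

The target is a complete *DFA* $\mathcal A=(Q,\Sigma,\delta,q_0,F)$ with $Q=\{1,\dots,n\}$ and $q_0=1$. It is *reduced* if no two states are equivalent, in which case its accessible part is the minimum *DFA* of $L(\mathcal A)$. It is *$\rho$-separated* if any two states are distinguished by a word of $\Sigma^{\le\rho}$. The set $S$ contains, for each accessible state, the first word in canonical order that reaches it.

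In a *random automaton*, $\delta$ and $F$ are uniform and independent. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. A property holds for *almost all reduced automata* if the fraction of them that have it tends to 1. Throughout, $n$ is assumed large enough.

*GRBM* starts from the prefix tree Moore machine of the sample, with the root colored red. The *blue* states are the successors of red states that are not red. A step selects a blue state and tries to merge it with the red states, one after another. Each attempt includes the further merges needed to keep the machine deterministic. The first attempt that creates no conflict of labels is kept. If there is none, the blue state is promoted to red. The algorithm stops when no blue state remains. A run is *correct* if its output accepts $L(\mathcal A)$.

In a *random run*, every step selects uniformly among the current blue states. The order of the red states is given by any fixed rule, deterministic or random.

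**Definition 1.** A *team of size $T$* consists of $T$ independent random runs on the same sample. A sample $C$ is *characteristic for teams of size $T$* if, on every sample $D\supseteq C$, the team contains a correct run with probability at least $1/2$. The least size of such a sample is $\chi(\mathcal A,T)$.

We define
$$c_k=\min_{y>1}\frac{ky-1}{(k-1)\ln y},\qquad \sigma_k=c_k\ln k,\qquad s(\theta)=\theta+(1-\theta)\sigma_k .$$
The minimum is attained at the unique $z>1$ with $\ln z=1-1/(kz)$. The function $\ln y-1+1/(ky)$ increases for $y\ge1$, is negative at $2$ and is positive at $e$, so $2<z<e$. Also $c_k=kz/(k-1)$, so $\sigma_k>1$. The number $c_2=4.311\ldots$ is Devroye's constant [4].

We use the following case of Kingman's first birth theorem [8]. If $X_v$, $v\in\Sigma^*$, are independent exponential variables of mean 1, then almost surely
$$\lim_{h\to\infty}\frac1h\min_{w\in\Sigma^h}\sum_{v\in\Pr(w)}X_v=\sup_{x>0}\frac{\ln((1+x)/k)}{x}=\frac1{(k-1)c_k}.\tag{1}$$

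We also use Chernoff's bound. Suppose that the $i$-th event of a sequence has probability at most $p_i$, whatever the outcome of the previous ones, and that $\sum p_i\le\mu\le x$. Then
$$\mathbb P(\text{at least }x\text{ of the events occur})\le(e\mu/x)^x.\tag{2}$$

## 3 GRBM Explores the Target Automaton

In this section we describe a run in terms of the target. A *transition* is a pair $e=(q,a)$, and its target is $\delta(e)$.

**Definition 2.** An *exploration* of $\mathcal A$ is a sequence $e_1,e_2,\dots$ of distinct transitions such that each $e_{t+1}$ leaves a state of $R_t=\{q_0,\delta(e_1),\dots,\delta(e_t)\}$. At time $t$, the transitions $e_1,\dots,e_t$ are *processed* and the other transitions leaving states of $R_t$ are *pending*. The step $e_{t+1}$ is a *discovery* if $\delta(e_{t+1})\notin R_t$. The exploration is *complete* if nothing is pending at its end.

We write $r_t=|R_t|$, so that there are $b_t=kr_t-t$ pending transitions. The *uniform exploration* chooses uniformly among them at every step.

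A word is *readable* at time $t$ if its path from $q_0$ uses only processed transitions. Any other word factors uniquely as $uay$, with $u$ readable and $e=(\delta(q_0,u),a)$ pending. We say that it *exits through* $e$ with *remainder* $y$.

Given a sample $D$, let $M_t(D)$ be the following quotient of its prefix tree. Readable prefixes are identified when they reach the same state of $\mathcal A$. The other prefixes are identified when they have the same exit and the same remainder. This machine is deterministic. It is consistent with $D$, because all the words of a class reach the same state of $\mathcal A$.

A merge is *wrong* if it identifies words that reach different states of $\mathcal A$.

**Lemma 1.** *Let $\mathcal A$ be reduced. A run on $D$ that makes a wrong merge is not correct. If its first $t$ steps contain no wrong merge, they follow an exploration $e_1,\dots,e_t$ in this sense:*

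1. *The current machine is $M_t(D)$, and its red states correspond to $R_t$.*
2. *Its blue states correspond to the pending transitions through which some word of $D$ exits.*
3. *Step $i$ selects $e_i$, and it is a promotion exactly when $e_i$ is a discovery.*

*Proof.* After a wrong merge, two words with different residuals in $L(\mathcal A)$ lead to the same state of the output. So the run is not correct.

For the rest we use induction on $t$. Suppose that the run selects $e$ and makes no wrong merge. If $\delta(e)\notin R_t$, every merge would be wrong, so $e$ is promoted. In this case $M_t(D)$ and $M_{t+1}(D)$ have the same classes.

If $\delta(e)\in R_t$, merging $e$ with $\delta(e)$ adds the transition $e$ to the red part. Determinism then forces all the identifications that define $M_{t+1}(D)$. It forces no others, since $M_{t+1}(D)$ is a deterministic quotient of $M_t(D)$. Hence this merge is consistent and $e$ is not promoted. Every other merge is wrong, so this one is made. In both cases item 2 follows from item 1. ∎

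Let $W\supseteq S\Sigma^{\le1}$ be a finite set. A complete exploration is *$W$-safe* if, at every time $t$, some word of $W$ exits through $e_{t+1}$ with empty remainder.

**Lemma 2.** *Let $\mathcal A$ be $\rho$-separated, with $\rho\ge1$, and let $D\supseteq W\Sigma^{\le\rho}$.*

1. *Every $W$-safe exploration can be followed by a run on $D$, and such a run is correct. The probability that a random run is correct is at least the probability that the uniform exploration is $W$-safe.*
2. *Every correct run on $D$ outputs the minimum DFA. Every other run outputs a machine with more states.*

*Proof.* Suppose that a run has followed $t$ steps of a safe exploration. Every red state is reached by a word of $W$, so it carries the labels of all suffixes in $\Sigma^{\le\rho}$. In particular all $b_t$ pending transitions are blue, and a random run selects $e_{t+1}$ with probability $1/b_t$. The blue state $e_{t+1}$ also carries the labels of all these suffixes. It therefore conflicts with every red state other than $\delta(e_{t+1})$, and no wrong merge is made. The final machine is the accessible part of $\mathcal A$. This proves item 1.

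Every output is consistent with $S\Sigma^{\le\rho+1}$, so the words of $S$ reach distinct states in it. If there are no further states, each word of $S\Sigma$ must reach the same state as its equivalent word in $S$, and the output is the minimum *DFA*. By Lemma 1, a correct run ends with at most $|S|$ states. This proves item 2. ∎

A *canonical step* processes the exit of the first unreadable word in canonical order. This word has the form $ua$ with $u$ readable. Moreover $u\in S$: an earlier word $u'$ reaching the same state would give an earlier unreadable word $u'a$. Thus canonical steps always meet the safety condition, and $S\Sigma^{\le\rho+1}$ is a characteristic set for the canonical order.

*Example 1.* Let $Q=\mathbb Z_5$, $q_0=0$, $F=\{0,1\}$, $\delta(q,a)=q+1$ and $\delta(q,b)=q-1$. This automaton is 1-separated and $S=\{\lambda,a,b,aa,bb\}$, so the canonical order succeeds on $\Sigma^{\le4}$. Suppose instead that a run selects $a$, $aa$, $aaa$ and $aaaa$. The first three are promoted. The fourth reaches a new state of the target, but it is a leaf of the prefix tree. It is wrongly merged with $aa$ or $aaa$.

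## 4 Two Properties of Random Automata

From now on $\rho=\lceil\log_k(12\log_2n)\rceil$, so $k^\rho=O(\log n)$. The properties below are of a classical kind (see [14] for distinguishability). We prove the versions that we need.

**Lemma 3.** *Let $\mathcal A$ be a random automaton.*

1. *It is reduced with probability at least $3/4-o(1)$. The probability that it is reduced but not $\rho$-separated is $o(1)$.*
2. *For every $\eta\in(0,1/2]$ there is $\gamma\in(0,1/2)$ such that w.h.p. every set $X$ of at most $\gamma n$ states contains both ends of at most $(1+\eta)|X|$ transitions. We then call $\mathcal A$ $\eta$-sparse.*

*Proof.* 1. Given $p\ne q$, reveal by breadth-first search from $\{p,q\}$ the transitions that leave states at distance less than $\rho$. There are $O(\log n)$ of them. Call one a *collision* if its target is $p$, $q$ or an earlier target. Three collisions have probability $O(n^{-3}\log^6n)$, so w.h.p. every pair has at most two. The other revealed transitions form disjoint trees rooted at $p$ and $q$. To each collision we associate the word that spells the tree path to its source, followed by its letter.

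Suppose that there are at most two collisions and that $\delta(p,a)\ne\delta(q,a)$ for some letter $a$. We claim that, after possibly exchanging $p$ and $q$, there is a set $V\subseteq\Sigma^\rho$ with $|V|\ge k^\rho/4$ such that the states $\delta(p,w)$, $w\in V$, are distinct and lie outside $\delta(q,V)$.

- Suppose that the collision words are not the two letters of a binary alphabet. Then at least a quarter of the words of $\Sigma^\rho$ have no collision word as a prefix. They are read inside the trees from both $p$ and $q$, and we take them as $V$.
- Otherwise each letter labels one collision, and both collisions leave $p$ or $q$. We may assume that $(p,a)$ is not a collision, and we take $V=a\Sigma^{\rho-1}$. The states $\delta(p,w)$ are distinct and at distance $\rho$. If $\delta(q,a)$ is at distance 1, its subtree is disjoint from that of $\delta(p,a)$. If $\delta(q,a)\in\{p,q\}$, all of $\delta(q,V)$ is at distance less than $\rho$.

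Over the choice of $F$, the states $p$ and $q$ agree on all of $V$ with probability $2^{-|V|}\le n^{-3}$. So w.h.p. every pair not distinguished by $\Sigma^{\le\rho}$ has identical transitions and the same label. Such a pair is equivalent, and the expected number of such pairs is $\binom n2n^{-k}/2\le1/4$.

2. The probability that some set of size $j$ violates the condition is at most
$$\binom nj2^{kj}(j/n)^{(1+\eta)j}\le\big(e2^k(j/n)^\eta\big)^j .$$
If $e2^k\gamma^\eta\le1/2$, the sum over $1\le j\le\gamma n$ is $o(1)$. ∎

By item 1, whatever holds w.h.p. for a random automaton holds for almost all reduced automata. We therefore work with the unconditioned distribution in the proofs.

Every exploration of an $\eta$-sparse automaton satisfies
$$r_t\le\gamma n\ \Longrightarrow\ t\le(1+\eta)r_t.\tag{3}$$
In particular more than $\gamma n$ states are accessible. For $\eta=1/2$ and $t+1\le\gamma n$ we get $b_t\ge r_t/2\ge t/3$ and $b_t\ge1$, so
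$$b_t\ge(t+1)/4.\tag{4}$$

## 5 Random Runs Escape from Small Sets

A discovery $e_{t+1}$ is *supported* by a sample $C$ if some word of $C$ exits through it at time $t$. We first show that a small sample almost never supports all discoveries, even if it is chosen with knowledge of the target.

**Lemma 4.** *Let $0<\alpha<1$, $\zeta<s(\alpha)$ and $N=\lceil n^\alpha\rceil$. There is $t^*=o(n)$ such that w.h.p. a random automaton has the following property. For every $C$ with $|\Pr(C)|\le n^\zeta$, the uniform exploration makes at least two unsupported discoveries in its first $t^*$ steps, except with probability at most $2e^{-2N}$.*

*Proof.* Choose $\nu>0$ such that $\alpha+2\nu<1$ and $\zeta<\alpha+(1-\nu)(1-\alpha-2\nu)\sigma_k$. Define $\tau$, $h$, $J$ and $t^*$ by
$$e^{(k-1)\tau}=n^{1-\alpha-2\nu},\qquad h=\lfloor(1-\nu)(k-1)c_k\tau\rfloor,\qquad J=\lceil n^{1-\nu}\rceil,\qquad t^*=4N+J .$$
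Then $n^\zeta=o(Nk^h)$.

Make $4N$ steps of the uniform exploration, revealing $\delta$ only on the processed transitions. By (4), if $\mathcal A$ is $1/2$-sparse, these steps can be made and leave at least $N$ pending transitions. We consider only histories of this kind. Let $d_1,\dots,d_m$ be the pending transitions, where $N\le m\le5kN$.

*A continuous-time construction.* A *node* is a pair $(i,v)$ with $i\le m$ and $v\in\Sigma^*$. Give it an exponential variable $X_{i,v}$ of mean 1 and a uniform state $U_{i,v}$, all independent. The node *rings* at time
$$Z_i(v)=\sum_{u\in\Pr(v)}X_{i,u}.$$
The node $(i,\lambda)$ represents $d_i$. When a node $(i,v)$ that represents a transition rings, this transition is processed and receives the target $U_{i,v}$. If this is a discovery, each node $(i,va)$ now represents $(U_{i,v},a)$. Nodes that represent nothing ring without effect. The rest of $\mathcal A$ is drawn independently at the end.

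Given the first $4N$ steps and all the variables $X$, every remaining transition receives a fresh uniform target. So $\mathcal A$ has the right distribution, and the variables $X$ are independent of $\mathcal A$ and of the first $4N$ steps taken together. Given $\mathcal A$, the lack of memory of exponential variables shows that the process is the uniform exploration.

We now bound the probabilities of four events.

*(a) At least $J$ nodes ring by time $\tau$.* The intervals between rings are independent and exponential, with rates $x_j=m+(k-1)j$ for $j\ge0$. Let $Z$ be the time of the $J$-th ring. Markov's inequality for $e^{-(k-1)NZ}$ gives
$$\mathbb P(Z\le\tau)\le e^{(k-1)N\tau}\prod_{j<J}\frac{x_j}{x_{j+N}}=e^{(k-1)N\tau}\prod_{j<N}\frac{x_j}{x_{j+J}}\le\Big(\frac{12Ne^{(k-1)\tau}}{J}\Big)^N\le(24n^{-\nu})^N .$$

For $i\le N$, let $w_i$ minimize $Z_i$ on $\Sigma^h$. By symmetry, the words $w_i$ are independent and uniform on $\Sigma^h$. The *path* of $i$ consists of the nodes $(i,v)$ with $v\in\Pr(w_i)$. Call $i$ *deep* if $Z_i(w_i)\le\tau$.

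*(b) At least $N/8$ indices are not deep.* By (1), each index fails to be deep with probability $o(1)$, independently of the others. By (2), event (b) has probability $(o(1))^N$.

Call a deep index *spoiled* if the value $U$ of some node on its path lies in $R_{4N}$, or equals the value of another node that rings by time $\tau$.

*(c) Event (a) fails and at least $N/4$ indices are spoiled.* Condition on the variables $X$. Among the nodes that ring by time $\tau$, reveal first the values of those outside the paths of deep indices, and then the values of those on them. There are at most $N(h+1)$ nodes of the second kind. Each repeats an earlier value or a state of $R_{4N}$ with conditional probability at most $(4N+1+J)/n=O(n^{-\nu})$. A spoiled path contains either such a repetition or the first occurrence of a value so repeated. Hence (c) requires at least $N/8$ repetitions. By (2), it has probability $(o(1))^N$.

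The union of (a), (b) and (c) has probability at most $e^{-4N}$. By Markov's inequality, w.h.p. $\mathcal A$ is such that the conditional probability of this union given $\mathcal A$ is at most $e^{-2N}$. Fix such an automaton that is also $1/2$-sparse. So far nothing depends on $C$.

Now fix $C$. If $d_i=(q,a)$, call $i$ *covered* when $\Pr(C)$ contains a word $uaw_i$ with $\delta(q_0,u)=q$. We do not require $u$ to be readable, so this accounts for data that later merges may bring to $d_i$.

*(d) At least $N/8$ indices are covered.* Condition on the first $4N$ steps. A word of $\Pr(C)$ can serve for at most one index $i$ and one value of $w_i$. The indices are therefore covered independently, with probabilities that add up to at most $|\Pr(C)|/k^h=o(N)$. By (2), event (d) has probability at most $e^{-2N}$.

If none of the four events occurs, at least $N/2\ge2$ indices are deep, not spoiled and not covered. Let $i$ be one of them, with $d_i=(q,a)$. By induction along its path, every node of the path represents a transition and makes a discovery. This happens within the first $t^*$ steps. When $(i,w_i)$ rings, each earlier state of the path differs from $q_0$ and is entered by just one processed transition, the one on the path. So a word that exits through the transition represented by $(i,w_i)$ has a prefix $uaw_i$ with $\delta(q_0,u)=q$. Since $i$ is not covered, this discovery is unsupported. ∎

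**Proposition 1.** *Let $0<\alpha<1$ and $\zeta<s(\alpha)$. For almost all reduced automata and every sample $C$ with $|\Pr(C)|\le n^\zeta$, a random run on $D=\Pr(C)\Sigma^{\le1}$ is correct with probability at most $\exp(-n^\alpha)$.*

*Proof.* Let $\mathcal A$ be reduced, $1/2$-sparse and as in Lemma 4. By Lemma 1, a correct run follows an exploration. Its output may be partial, but it has at least $|S|-1\ge\gamma n-1$ states. So the run makes more than $t^*$ steps.

The set $D$ is prefix closed, so every state of the machine is labelled. At an unsupported discovery $e$, no word of $\Pr(C)$ exits through $e$. Hence all words of $D$ that do so have empty remainder, and the blue state is a leaf. A leaf can be merged with any red state that has its label. It is therefore promoted only if its label does not yet occur on a red state. This can happen at most once, so a correct run makes at most one unsupported discovery.

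A state found by a supported discovery is reached by a readable word $x\in\Pr(C)$, and $x\Sigma\subseteq D$. All its transitions are thus blue for as long as they are pending. The same holds for $q_0$. So a correct run has at least $\max(1,b_t-k)$ blue states at each time $t<t^*$.

Consider an exploration of length $t^*$ with at most one unsupported discovery. The probability that the run follows it exceeds its probability under the uniform exploration by a factor of at most
$$\prod_{t<t^*}\frac{b_t}{\max(1,b_t-k)}\le\prod_{t<t^*}\Big(1+\frac{k(k+1)}{b_t}\Big)=n^{O(1)},$$
where we used (4). Summing over these explorations, Lemma 4 bounds the probability of a correct run by $n^{O(1)}e^{-2N}\le\exp(-n^\alpha)$. ∎

The sample that defeats $C$ is itself small: it has at most $(k+1)\|C\|$ words.

## 6 The Lower Bound is Attained

We now define a guided exploration that is always safe. We then bound the probability that the uniform exploration imitates it.

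**Proposition 2.** *Let $0\le\alpha<1$, $\varepsilon>0$, $\ell=\lceil(s(\alpha)+\varepsilon)\log_kn\rceil$ and $W=\Sigma^{\le\ell}\cup S\Sigma^{\le1}$. For almost all reduced automata the following holds.*

1. *On every sample containing $W\Sigma^{\le\rho}$, a random run is correct with probability at least $\exp(-n^\alpha\ln^4n)$.*
2. *If $\alpha=0$, this probability is $1-o(1)$, uniformly in the sample, and $W=\Sigma^{\le\ell}$.*

*Proof.* Let $j=\lfloor\alpha\log_kn\rfloor$. The guided exploration has three phases.

- **Phase 1.** Make canonical steps until all of $\Sigma^{\le j}$ is readable. This takes $t_0\le2k^j$ steps and finds the $r\le2k^j$ states within distance $j$ of $q_0$. Give *level* $j+1$ to every pending transition.
- **Phase 2.** A pending transition is *active* if its level is at most $\ell$, and *frozen* otherwise. While there are active transitions, process one chosen uniformly. If it has level $i$ and is a discovery, the $k$ new pending transitions get level $i+1$.
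- **Phase 3.** Make canonical steps until nothing is pending.

The source of a transition of level $i$ is reached by a readable word of length less than $i$. So the guided exploration is $W$-safe. Its choices depend only on the processed transitions. In a random automaton, the successive targets are therefore independent and uniform. We write $m_t$ and $f_t$ for the numbers of active and frozen transitions in phase 2.

*Step 1: many transitions are pending.* Let $\eta\in(0,1/2)$ be a small constant, to be fixed in Step 2, and let $\gamma$ be given by Lemma 3. Put $\beta=1-1/(kz)$ and $g(x)=kx+\ln(1-x)$. Since $z>2$, we have $\beta>\gamma$ and
$$g(\beta)=k-1-\ln k-\frac{1-1/k}{z}>0 .$$
Indeed, this exceeds $1-\ln2-1/4$ for $k=2$, and $2-\ln3-1/2$ for $k\ge3$. As $g$ is concave and $g(0)=0$, there is $\gamma'>0$ with $g\ge2\gamma'$ on $[\gamma,\beta]$.

Call time $t$ *regular* if it satisfies (3) and
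$$\gamma n<r_t\le\beta n\ \Longrightarrow\ b_t\ge\gamma'n .$$
Extend the sequence of targets by independent uniform states after the exploration ends. Then $r_t$ counts the distinct values among $q_0$ and $t$ independent uniform states. By the bounded differences inequality, w.h.p. $r_t=n(1-e^{-t/n})+O(n^{2/3})$ for all $t\le kn$. When $r_t\le\beta n$, this gives $b_t=n\,(g(r_t/n)+o(1))$. Together with Lemma 3, it shows that w.h.p. all times are regular.

At a regular time of phase 2 with $f_t\le\eta r$, we have
$$m_t\ge\kappa\max(t,1)\ \text{ if }r_t\le\gamma n,\qquad m_t\ge\gamma'n/2\ \text{ if }\gamma n<r_t\le\beta n,\tag{5}$$
where $\kappa=(k-1-2\eta)/(1+\eta)$. The first bound follows from $m_t=kr_t-t-f_t\ge(k-1-2\eta)r_t$. The second follows from $r=o(n)$.

*Step 2: few transitions are frozen.* Let $t_1$ be the first time $t\ge t_0$ at which $m_t=0$, or $f_t>\eta r$, or $t$ is not regular. Let $\Psi_t$ be the sum of $z^{\mathrm{level}(e)}$ over the pending transitions $e$. Thus $\Psi_{t_0}\le krz^{j+1}$.

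Processing a transition of level $i$ changes $\Psi_t$ by $z^i\big(kz(1-r_t/n)-1\big)$ in expectation. So the expected change in one step is negative when $r_t>\beta n$, and it is always at most $(kz-1)\Psi_t/m_t$. By (5), for $t_0\le t<t_1$,
$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Psi_t\Big(1+\frac{kz-1}{\kappa\max(t,1)}+\frac{2(kz-1)}{\gamma'n}\Big).$$
We multiply these deterministic factors over $t_0\le t<kn$ and use $\max(t_0,1)\ge r/2$. This gives
$$\mathbb E[\Psi_{t_1}\mid\text{phase 1}]=O\big(rz^j(n/r)^{(kz-1)/\kappa}\big).$$
If $f_{t_1}>\eta r$, then $\Psi_{t_1}>\eta rz^{\ell+1}$. Hence
$$\mathbb P(f_{t_1}>\eta r\mid\text{phase 1})=O\big(z^{j-\ell}(n/r)^{(kz-1)/\kappa}\big).\tag{6}$$

The ball of radius $i+1$ around $q_0$ contains both ends of all transitions that leave states of the ball of radius $i$. If $\mathcal A$ is $\eta$-sparse, it follows that $r\ge(k/(1+\eta))^j\ge n^{\alpha-2\eta}/k$. With this bound on $r$, the right side of (6) is $O(n^{\xi})$, where
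$$\xi=(1-\alpha+2\eta)\frac{kz-1}{\kappa}-\big((1-\alpha)\sigma_k+\varepsilon\big)\log_kz .$$
Since $\sigma_k\log_kz=(kz-1)/(k-1)$, the exponent $\xi$ tends to $-\varepsilon\log_kz$ as $\eta\to0$. Fix $\eta$ so that $\xi<0$. Then w.h.p. $t_1$ is regular and $f_{t_1}\le\eta r$. In that case phase 2 ends at $t_1$, and (5) forces $r_{t_1}>\beta n$.

*Step 3: phase 3 is short.* Condition on a history up to $t_1$ of the kind just described. Phase 3 starts with at most $\eta r$ pending transitions. Each step changes their number by $k(1-r_t/n)-1<1/z-1<-1/2$ in expectation. By optional stopping, the expected number of steps is at most $2\eta r\le r$. So w.h.p. there are at most $r\ln n$ steps.

*Step 4: the sum of $1/m_t$ is small.* Realize phase 2 in continuous time. Each transition waits an independent exponential time of mean 1 from the moment it becomes active. Given the sequence of steps, the expected duration of the phase is $\sum1/m_t$. On the other hand, each transition processed in this phase ends a chain of at most $\ell$ waiting times. The expected duration is thus at most $\ell$ times the expected maximum of $kn$ waiting times, which is at most $\ell(1+\ln(kn))=O(\ln^2n)$. Hence w.h.p. $\sum1/m_t\le\ln^3n$.

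*Step 5: comparison with the uniform exploration.* Call a guided exploration *good* if:

- $f_t\le\eta r$ throughout phase 2,
- phase 3 has at most $r\ln n$ steps, and
- $\sum1/m_t\le\ln^3n$.

By Steps 2 to 4 and Markov's inequality, w.h.p. $\mathcal A$ is such that the guided exploration is good with conditional probability $1-o(1)$. Fix such an automaton. For every good exploration, the ratio of its uniform probability to its guided probability is
$$\prod_{\text{phases 1, 3}}\frac1{b_t}\ \prod_{\text{phase 2}}\frac{m_t}{m_t+f_t}\ \ge\ (kn)^{-2k^j-r\ln n}\,e^{-r\ln^3n}\ \ge\ \exp\big(-O(n^\alpha\ln^3n)\big).$$
Summing over the good explorations and applying Lemmas 2 and 3 proves item 1.

If $\alpha=0$, then $r=1$ and phase 1 is empty. A good exploration freezes nothing, because $\eta r<1$. So phase 3 is empty too, and the ratio equals 1. The uniform exploration is therefore safe with probability $1-o(1)$. Finally, the existence of a good exploration shows that every accessible state is at distance less than $\ell$ from $q_0$. Hence $S\Sigma^{\le1}\subseteq\Sigma^{\le\ell}$. ∎

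Item 2 also shows that the words of $S$ have length $O(\log n)$ for almost all reduced automata, as is known from [14]. The characteristic set $S\Sigma^{\le\rho+1}$ of the canonical order thus has size $n^{1+o(1)}$.

## 7 Characteristic Sets for Teams

The two propositions determine the exponent for every team size.

**Theorem 1.** *Let $k\ge2$, $\theta\in[0,1]$ and $\varepsilon>0$ be fixed, and let $T=T(n)$ satisfy $\ln(2T)=n^{\theta+o(1)}$. For almost all reduced automata with $n$ states,*
$$n^{\theta+(1-\theta)\sigma_k-\varepsilon}\le\chi(\mathcal A,T)\le n^{\theta+(1-\theta)\sigma_k+\varepsilon}.$$
*More precisely:*

1. *Every sample of size at most $n^{s(\theta)-\varepsilon}$ is contained in one on which a team of size $T$ has a correct member with probability $o(1)$.*
2. *There is a sample of size at most $n^{s(\theta)+\varepsilon}$ such that, on every sample containing it, the smallest member of a team of size $T$ is the minimum DFA with probability $1-o(1)$.*

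*Proof.* 1. If $\theta<1$, choose $\alpha\in(\theta,1)$ with $s(\alpha)>s(\theta)-\varepsilon$. By Proposition 1, a team run on $\Pr(C)\Sigma^{\le1}$ has a correct member with probability at most $T\exp(-n^\alpha)=o(1)$. If $\theta=1$, the prefix tree of $C$ has at most $n^{1-\varepsilon}$ states. A correct output needs at least $\gamma n-1$, so no run on $C$ is correct.

2. If $\theta=0$, take $\alpha=0$. Otherwise take $\alpha\in(0,\theta)$ with $s(\alpha)<s(\theta)+\varepsilon/3$. Apply Proposition 2 with $\varepsilon/3$ in place of $\varepsilon$. The set $W\Sigma^{\le\rho}$ has $O((k^\ell+n)\log n)$ words, each of length $O(\log n)$. Since $s(\alpha)\ge1$, its size is at most $n^{s(\theta)+\varepsilon}$.

If $\theta=0$, the first run is already correct with probability $1-o(1)$. If $\theta>0$, all runs fail with probability at most $\exp\big(-Te^{-n^\alpha\ln^4n}\big)=o(1)$. By Lemma 2, whenever some run is correct, the smallest member is the minimum *DFA*. ∎

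The lower bound is already visible on complete samples.

**Corollary 1.** *Let $\ln(2T)=n^{o(1)}$ and $\varepsilon>0$. For almost all reduced automata, a team of size $T$ on $\Sigma^{\le\ell}$ contains a correct run with probability $1-o(1)$ if $\ell\ge(c_k+\varepsilon)\ln n$, and with probability $o(1)$ if $1\le\ell\le(c_k-\varepsilon)\ln n$.*

*Proof.* The first claim follows from item 2 of Proposition 2, since $\rho=o(\log n)$. For the second, apply Proposition 1 to $C=\Sigma^{\le\ell-1}$, with $\zeta=\sigma_k-\varepsilon\ln k$ and $\alpha>0$ small enough. ∎

*Example 2.* Let $k=2$. A single random run, a team of 81 runs as in [6], and a team of $n^{100}$ runs all need characteristic sets of size $n^{2.988\ldots+o(1)}$. Quadratic size requires $s(\theta)\le2$, that is, $\theta\ge0.497\ldots$

On complete samples, teams of polynomial size need all words up to length $(4.311\ldots+o(1))\ln n$. Addario-Berry, Balle and Perarnau [1] proved that the largest finite distance in a random binary automaton is w.h.p. $(2.55\ldots+o(1))\ln n$. By Lemma 2, the canonical order therefore already succeeds at length $2.56\ln n$.

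## 8 Conclusions

We have found the trade-off between the size of a team and the size of its characteristic sets, up to factors $n^{o(1)}$. It holds for *GRBM* with uniformly chosen blue states, over a fixed alphabet and for almost all reduced targets. In this setting one random run has a polynomial characteristic set, of exponent $\sigma_k$. Lowering this exponent by any fixed amount takes $\exp(n^{\Omega(1)})$ runs, and matching the canonical order takes $\exp(n^{1-o(1)})$ runs. No rule for selecting a member achieves a better exponent than the smallest-automaton criterion of [6].

These bounds concern exact identification by a member of the team. They do not limit approximate classification, and a vote can in principle be correct when no member is. Whether the weighted votes of [6] identify random targets exactly from smaller sets remains open.
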